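# Nearly Tight Bounds for Sketching the Operator Norm of Nonnegative Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many oblivious linear measurements of an $n\times d$ matrix $A$ are needed to estimate $\|A\|_{op}$ when the entries of $A$ are nonnegative. For matrices of arbitrary sign, Li and Woodruff (RANDOM 2016) proved the tight bounds $\Omega(d^2/\epsilon^2)$ for a $(1\pm\epsilon)$-approximation when $n=d/\epsilon^2$, and $\Omega(n^2/\alpha^4)$ for an $\alpha$-approximation when $n=d$. We show that for nonnegative matrices the answers are $\tilde\Theta(d/\epsilon^2)$ and $\tilde\Theta(n/\alpha^2)$. More generally, a $(1\pm\epsilon)$-approximation takes $\tilde\Theta(\min\{nd,\sqrt{nd}/\epsilon\})$ measurements whenever $d\le n\le d/\epsilon^2$. In particular, the spectral radius of a weighted undirected graph has a sketch of dimension $\tilde O(n/\epsilon)$, although approximating its adjacency matrix to the same accuracy can require $\Omega(n/\epsilon^2)$ nonzero entries. Subspace embeddings become no easier on nonnegative inputs, so the two problems, which have the same complexity for general matrices, separate by a factor of $\tilde\Omega(d)$.

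## 1 Introduction

A *general linear sketch* of dimension $k$ is a random linear map $S:\mathbb R^{n\times d}\to\mathbb R^k$, drawn independently of the input $A$, together with an estimator that sees only $S$ and $S(A)$. On every input, the estimator must be correct with probability at least $2/3$. We take $n\ge d$ throughout.

For the operator norm of an arbitrary matrix, the optimal dimension is known. Li and Woodruff [17] showed that a $(1\pm\epsilon)$-approximation requires $k=\Omega(d^2/\epsilon^2)$ when $n=d/\epsilon^2$, which is a constant fraction of all entries. This is also the cost of a *subspace embedding*, from which one can approximate $\|Ax\|_2$ for every $x$. For square matrices and large approximation factors $\alpha$ they proved $k=\Omega(n^2/\alpha^4)$, matching the sketch of Andoni and Nguyen [3]. Later work has treated eigenvalues with additive error [19], integer sketches [11] and general Schatten norms [20].

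These operator norm lower bounds hide a rank-one spike in Gaussian noise, whose norm is small because of cancellation. Adjacency matrices, contingency tables and other matrices of counts have no cancellation. Shifting the hard instances to make them nonnegative destroys them, since the shift then determines the norm. It is therefore natural to ask what the operator norm costs on nonnegative inputs.

We know of no earlier answer. Braverman et al. [6] consider nonnegative entries in order to simplify the analysis of a sparse Schatten norm sketch. The densest subgraph problem, a combinatorial relative of ours [15], has sketches of size $\tilde O(n/\epsilon^2)$ [18]. Summaries of size $\tilde O(n/\epsilon)$ exist for evaluating a Laplacian quadratic form at one fixed vector [2, 12], but they are not linear sketches and do not control a maximum over all vectors.

The closest technique is entrywise sampling [1, 7], which produces a sparse $B$ with $\|A-B\|_{op}\le\epsilon\|A\|_{op}$. This guarantee inherently costs $n/\epsilon^2$ entries. Indeed, let all entries of an $n\times n$ matrix $A$ equal $1/n$, and let $n^{-1/2}\le\epsilon\le1/2$. Then $\|B\|_F=O(\epsilon\sqrt n)$, while the entries of $B$ sum to at least $n/2$, so $\Omega(n/\epsilon^2)$ of them are nonzero.

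### 1.1 Our Contributions

We give a sketch of dimension
$$k=O\big(\epsilon^{-1}\sqrt{nd}\,\log^3n\big)$$
that approximates the operator norm of any nonnegative matrix within $1\pm\epsilon$, with a polynomial-time estimator (Corollary 7). We also show that every general linear sketch for this problem needs
$$k=\Omega\big(\min\{nd,\ \sqrt{nd}/\epsilon,\ d/\epsilon^2\}/\log n\big)$$
(Corollary 12). Together with the option of storing $A$, this settles the range $d\le n\le d/\epsilon^2$ up to logarithmic factors. The range includes square matrices and the tall matrices of [17]. For the latter, subspace embeddings still need $\Omega(d^2/\epsilon^2)$ measurements on nonnegative inputs.

For square matrices and $2\le\alpha\le\sqrt n$, we show that an $\alpha$-approximation takes $\tilde\Theta(n/\alpha^2)$ measurements (Corollaries 9 and 11). This is the square root of the bound for arbitrary signs.

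The main work is in obtaining $1/\epsilon$ rather than $1/\epsilon^2$. Our sketch yields a sample of entries that is too small to approximate $A$, and whose own norm can far exceed $\|A\|_{op}$. We multiply each sampled entry by a complex random weight $\zeta$ with $\mathbb E\zeta=1$ and $\mathbb E\zeta^m=0$ for all $m\ge2$. Every polynomial in the resulting matrix is then an unbiased estimator, so a single sample can be reused in all $\tilde O(1/\epsilon)$ steps of the power method. The variance is controlled by a short inequality for nonnegative matrices (Lemma 3), which gains a factor of the order of $\epsilon$ over the naive spectral bound.

Several ingredients come from elsewhere. Complex weights are used to cancel unwanted terms in subgraph counting [14]. Sampling the two halves of a symmetric matrix independently is known to reduce eigenvalue bias [5, 9]. Our variance formula is an instance of the Poisson chaos expansion [16], and our entry sampler adapts the perfect sampler of Jayaram and Woodruff [13] to real inputs.

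## 2 Preliminaries

**Notation.** We assume $n\ge2$. The letters $c,C$ denote positive absolute constants, and a tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\log n$. Inequalities written with $\le$ are entrywise, and $\preceq$ is the semidefinite order. For a pair $p=(i,j)$, let $E_p=e_ie_j^T$. An *$\alpha$-approximation* is a number in $[\|A\|_{op}/\alpha,\ \|A\|_{op}]$. Total variation distance $d_{TV}$ takes values in $[0,1]$.

**Nonnegative matrices.** If $0\le A\le A'$, then $\|A\|_{op}\le\|A'\|_{op}$. The entries of $A$ sum to at most $\sqrt{nd}\,\|A\|_{op}$. The *dilation* $\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$ is symmetric, has zero diagonal, and has the same operator norm as $A$.

By the Perron–Frobenius theorem, a symmetric $M\ge0$ has a unit eigenvector $x\ge0$ with eigenvalue $\|M\|_{op}$. Applying the theorem to each connected component also gives a strictly positive vector $y$ with $My\le\|M\|_{op}\,y$.

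**Vector sketches.** We use the following standard guarantees.

**Proposition 1.** *Let $a\in\mathbb R^D$ and $s\ge1$. Each of the following can be computed with probability $1-\delta$ from $O(s\log(D/\delta))$ oblivious linear measurements:*

1. *(CountMin [10]) if $a\ge0$, a vector $\tilde a$ with $a_i\le\tilde a_i\le a_i+\|a\|_1/s$ for all $i$;*
2. *(CountSketch [8]) a vector $\tilde a$ with $\|\tilde a-a\|_\infty\le\|a\|_2/\sqrt s$;*
3. *(Gaussian projection) a number in $[\|a\|_2,2\|a\|_2]$.*

**Lemma 2.** *There is a linear sketch of dimension $O(\log^2(D/\delta))$ that, for every nonzero $a\in\mathbb R^D_{\ge0}$, outputs an index whose law is within total variation distance $\delta$ of $a/\|a\|_1$.*

*Proof.* It suffices to obtain distance $O(\delta)$ for small $\delta$. Put $\lambda=\ln(1/\delta)$ and $J=\lceil\delta^{-3}\rceil$. For each $i\in[D]$, take an independent unit-rate Poisson process on $(0,\infty)$. Give each point $t$ an independent uniform sign $\sigma_t$ and an independent uniform label in $[J^3]$. Define
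$$v(\omega,i)=a_i\sum_{t\text{ in process }i\text{ with label }\omega}\frac{\sigma_t}{t},\qquad u(\omega)=\sum_iv(\omega,i).$$
The series, summed in increasing order of $t$, converge almost surely, and $u,v$ are linear in $a$. We compute estimates $\tilde u,\tilde v$ from two independent CountSketches with $s=C\lambda$. The estimator chooses $\omega^*$ maximizing $|\tilde u(\omega)|$ and outputs the $i$ maximizing $|\tilde v(\omega^*,i)|$.

Assume by scaling that $\|a\|_1=1$. The rescaled points $t/a_i$ together form a unit-rate process $\Gamma_1<\Gamma_2<\cdots$. Their indices of origin $I_1,I_2,\dots$ are i.i.d. with law $a$, independently of the positions, signs and labels. Let $r^*$ be the rank of the first point with label $\omega^*$. Since $u$ depends only on positions, signs and labels, $I_{r^*}$ has law exactly $a$. We show that the output is $I_{r^*}$ with probability $1-O(\delta)$.

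The following hold together with probability $1-O(\delta)$.

- $\Gamma_1\le\lambda$, and the first $J$ labels are distinct.
- $\sum_{r\ge2}(\Gamma_1/\Gamma_r)^2\le3\lambda$. Given $\Gamma_1$, the exponential of this sum has mean $\exp\int_{\Gamma_1}^\infty(e^{\Gamma_1^2/t^2}-1)\,dt\le e^{2\Gamma_1}$.
- The points after the $J$-th contribute a vector of norm at most $1/(20\lambda)$ to each of $u$ and $v$. The expected squared norm is $\sum_{r>J}\mathbb E\Gamma_r^{-2}=1/(J-1)$.

On these events $\|u\|_2,\|v\|_2=O(\sqrt\lambda/\Gamma_1)$. By Proposition 1, except with probability $2\delta$, the vectors $\tilde u$ and $\tilde v$ are entrywise within $0.1/\Gamma_1$ of the contributions of the first $J$ points. It follows that $r^*\le J$ and $1/\Gamma_{r^*}\ge0.8/\Gamma_1$. Hence $|\tilde v(\omega^*,i)|$ is at least $0.7/\Gamma_1$ for $i=I_{r^*}$, and at most $0.1/\Gamma_1$ for every other $i$. ∎

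## 3 Sketching Upper Bound for Small Error

Until Corollary 7, let $M$ and $R$ be symmetric $N\times N$ matrices with zero diagonal, and let $q>0$, such that
$$\|M\|_{op}=1,\qquad 0\le R\le M,\qquad \max_{i,j}R_{ij}\le q.$$
In the application, $M-R$ will be known exactly and $R$ will be sampled. For $\gamma>0$, write
$$G=((1+\gamma)I-M)^{-1}=\sum_{t\ge0}(1+\gamma)^{-t-1}M^t,$$
so that $G\ge0$ and $\|G\|_{op}=1/\gamma$.

We begin with the key inequality. With $1/\gamma^2$ in place of $2/\gamma$, it would follow at once from $\|R\|_{op}\le1$.

**Lemma 3.** *If $\gamma\ge q$, then every real symmetric matrix $\Psi$ satisfies*
$$\Big|\sum_{i,j}R_{ij}\Psi_{ii}\Psi_{jj}\Big|\le\frac2\gamma\operatorname{tr}(\Psi G^{-1}\Psi G^{-1}).$$

*Proof.* Take $y>0$ with $My\le y$. For $i<j$ put $\beta_{ij}=\sqrt{y_j/y_i}\,e_i-\sqrt{y_i/y_j}\,e_j$. The matrix $\sum_{i<j}M_{ij}\beta_{ij}\beta_{ij}^T$ has off-diagonal entries $-M_{ij}$ and diagonal entries $(My)_i/y_i\le1$. Therefore
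$$L:=\sum_{i<j}R_{ij}\beta_{ij}\beta_{ij}^T\preceq I-M.$$
Thus $G^{-1}\succeq\gamma I+L\succeq0$, and
$$\operatorname{tr}(\Psi G^{-1}\Psi G^{-1})\ge\gamma^2\|\Psi\|_F^2+2\gamma\operatorname{tr}(\Psi L\Psi)+\operatorname{tr}(\Psi L\Psi L).\tag{1}$$

For $\beta=\beta_{ij}$, direct expansion gives the identity
$$\Psi_{ii}\Psi_{jj}=\Psi_{ij}^2+\Psi_{ij}\,\beta^T\Psi\beta-(\Psi\beta)_i(\Psi\beta)_j.$$
Multiply by $2R_{ij}$ and sum over $i<j$. The first term contributes at most $q\|\Psi\|_F^2\le\gamma\|\Psi\|_F^2$. The second contributes, in absolute value, at most
$$\sum_{i<j}\Big(2\gamma\Psi_{ij}^2+\frac{R_{ij}^2(\beta_{ij}^T\Psi\beta_{ij})^2}{2\gamma}\Big)\le\gamma\|\Psi\|_F^2+\frac{\operatorname{tr}(\Psi L\Psi L)}{2\gamma},$$
because $\operatorname{tr}(\Psi L\Psi L)=\sum_{i<j}\sum_{i'<j'}R_{ij}R_{i'j'}(\beta_{ij}^T\Psi\beta_{i'j'})^2$. The third contributes, in absolute value, at most $\sum_{i<j}R_{ij}\|\Psi\beta_{ij}\|_2^2=\operatorname{tr}(\Psi L\Psi)$. The total is at most $2/\gamma$ times the right-hand side of (1). ∎

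The next lemma applies this inequality to walks that pass through $r$ marked entries in a prescribed order, possibly with repetitions.

**Lemma 4.** *Let $\gamma\ge q$, let $u,v$ be real unit vectors, and let $w:[m]\to[r]$ be a surjection. For ordered pairs $p_1,\dots,p_r\in[N]^2$, set*
$$S_w(p_1,\dots,p_r)=u^TGE_{p_{w(1)}}GE_{p_{w(2)}}\cdots GE_{p_{w(m)}}Gv.$$
*Then*
$$\sum_{p_1,\dots,p_r}R_{p_1}\cdots R_{p_r}\,S_w(p_1,\dots,p_r)^2\le\gamma^{-2(m+1-r)}(2/\gamma)^r.$$

*Proof.* First suppose that $m=r$, so that after relabeling $w$ is the identity. On symmetric matrices with the trace inner product, define two self-adjoint operators: $\mathcal G(\Psi)=G\Psi G$, and $\mathcal V(\Psi)$, the diagonal matrix with $i$-th entry $\sum_jR_{ij}\Psi_{jj}$. Lemma 3 says that $\mathcal G^{1/2}\mathcal V\mathcal G^{1/2}$ has norm at most $2/\gamma$, and $\mathcal G$ has norm $\gamma^{-2}$. The sum in the statement equals
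$$\big\langle uu^T,\ \mathcal G(\mathcal V\mathcal G)^r(vv^T)\big\rangle\le\gamma^{-2}(2/\gamma)^r.\tag{2}$$
This also holds for $r=0$.

For general $w$, form the directed multigraph on $\{0,1,\dots,r\}$ whose $m+1$ arcs are the steps of the closed walk $0,w(1),\dots,w(m),0$. If $p_a=(i_a,j_a)$, give node $a$ the in-vector $e_{i_a}$ and the out-vector $e_{j_a}$. Give node $0$ the in-vector $v$ and the out-vector $u$. Then $S_w^2$ is the product over all arcs $a\to b$ of $(\mathrm{out}_a^T\,G\,\mathrm{in}_b)^2$.

The multigraph is strongly connected, so it can be built from node $0$ by adding *ears*. An ear is a directed path or cycle whose endpoints are already present and whose internal nodes, if any, are new. To find the next ear, take an unused arc leaving a present node, and continue along a shortest path back to the present nodes. Each ear has one more arc than it has internal nodes, so there are $m+1-r$ ears.

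The internal nodes of the last ear meet no other arcs. If there are $h$ of them, summing over their pairs $p_a$ gives at most $\gamma^{-2}(2/\gamma)^h$ by (2), whatever the vectors at the endpoints. Remove this ear and repeat. The product of these bounds is the one claimed. ∎

We now define the random matrix. Let $\zeta=2e^{\mathrm i\phi}$, where $\phi\in[0,2\pi)$ has density $(1+\cos\phi)/(2\pi)$. Then
$$\mathbb E\zeta=1,\qquad\mathbb E\zeta^m=0\quad(m\ge2).$$
For each *ordered* pair $p$, independently draw $\nu_p\sim\mathrm{Poisson}(R_p/q)$, and set
$$B_p=M_p-R_p+q(\zeta_{p,1}+\dots+\zeta_{p,\nu_p}),\tag{3}$$
where the $\zeta_{p,a}$ are independent copies of $\zeta$. The matrix $B$ is complex and in general not symmetric. Write $\Delta_p^zf(X)=f(X+qzE_p)-f(X)$, and let $\Delta_p$ denote the case $z=2$.

**Lemma 5.** *Let $f$ be a polynomial in the matrix entries with nonnegative coefficients. Then $\mathbb Ef(B)=f(M)$, and*
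$$\mathbb E|f(B)-f(M)|^2\le\sum_{r\ge1}\frac1{r!}\sum_{p_1,\dots,p_r}\frac{R_{p_1}\cdots R_{p_r}}{q^r}\big(\Delta_{p_1}\cdots\Delta_{p_r}f(M)\big)^2.$$

*Proof.* Write $\langle s,X\rangle=\sum_ps_pX_p$. Since $\mathbb Ee^{z\zeta}=1+z$, the compound Poisson formula gives
$$\mathbb E\,e^{\langle s,B-M\rangle+\langle t,\bar B-M\rangle}=\exp\Big(\sum_p\frac{R_p}q\,\mathbb E\big[(e^{q\zeta s_p}-1)(e^{q\bar\zeta t_p}-1)\big]\Big).$$
Multiply by $e^{\langle s+t,M\rangle}$ and expand the outer exponential. For $f=e^{\langle s,\cdot\rangle}$ and $g=e^{\langle t,\cdot\rangle}$ we obtain
$$\mathbb Ef(B)g(\bar B)=\sum_{r\ge0}\frac1{r!}\sum_{p_1,\dots,p_r}\frac{R_{p_1}\cdots R_{p_r}}{q^r}\,\mathbb E\Big[\Delta_{p_1}^{\zeta_1}\cdots\Delta_{p_r}^{\zeta_r}f(M)\cdot\Delta_{p_1}^{\bar\zeta_1}\cdots\Delta_{p_r}^{\bar\zeta_r}g(M)\Big].$$
Comparing Taylor coefficients in $s$ and $t$ extends this identity to all polynomials $f,g$. Taking $g=1$ gives the mean. Taking $g=f$ expresses the variance as the sum of the terms with $r\ge1$.

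The iterated difference consists of those monomials of $f(M+q\sum_a\zeta_aE_{p_a})$ that involve every $\zeta_a$. Their coefficients are nonnegative and $|\zeta_a|=2$, so its modulus is at most its value at $\zeta_1=\dots=\zeta_r=2$. ∎

Our main estimate says that $B$ can be raised to a power of order $1/q$ before the noise takes over.

**Theorem 6.** *There is an absolute constant $\theta_0>0$ such that, for every positive integer $\ell\le\theta_0/q$,*
$$\Pr\big[\,1/2\le\|B^\ell\|_F\le10N\ell\,\big]\ge0.95.$$

*Proof.* Put $\theta=q\ell$. We apply Lemma 5 to $f(X)=u^TX^\ell v$ in two cases:

- (a) $u$ and $v$ are standard basis vectors. Set $K=\ell$.
- (b) $u=v=x$, where $x\ge0$ is a unit vector with $Mx=x$. Set $K=1$.

We claim that in both cases
$$\mathbb E|f(B)-f(M)|^2\le CK^2\theta.\tag{4}$$

Expanding the power shows that $\Delta_{p_1}\cdots\Delta_{p_r}f(M)=\sum_{m=r}^\ell\sum_wT_w$, where $w$ ranges over surjections $[m]\to[r]$ and
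$$T_w=(2q)^m\sum_{t_0+\dots+t_m=\ell-m}u^TM^{t_0}E_{p_{w(1)}}M^{t_1}\cdots E_{p_{w(m)}}M^{t_m}v.$$
For words of length $m$ we choose $\gamma=m/\ell$, so that $q\le\gamma\le1$. All terms are nonnegative, so comparison with the series for $G$ gives
$$T_w\le(2q)^m(1+\gamma)^{\ell+1}S_w\le2(2eq)^mS_w.$$

In case (b) we can do better. The factors $M^{t_0}$ and $M^{t_m}$ act trivially on $x$, and there are at most $\ell$ choices of $(t_0,t_m)$ once the other exponents are fixed. We compare only the inner factors with $G$, and use $x=\gamma Gx$ at both ends. This gives $T_w\le\ell\gamma^2\cdot2(2eq)^mS_w$.

For a function $T$ of $p_1,\dots,p_r$, let $\|T\|_*^2=q^{-r}\sum R_{p_1}\cdots R_{p_r}T^2$. Lemma 4 states that
$$q^m\|S_w\|_*\le\gamma^{-1}2^{r/2}(q/\gamma)^{m-r/2}.$$
We have $q/\gamma=\theta/m\le\theta/r$. Moreover, $\gamma^{-1}\le\ell$ in case (a), and $\ell\gamma^2\cdot\gamma^{-1}=m\le2^m$ in case (b). So in both cases
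$$\|T_w\|_*\le2K(4e)^m2^{r/2}(\theta/r)^{m-r/2}.$$
There are at most $r^m$ words of length $m$. For small $\theta$, the triangle inequality therefore yields
$$\|\Delta_{p_1}\cdots\Delta_{p_r}f(M)\|_*\le2K\Big(\frac{2r}\theta\Big)^{r/2}\sum_{m\ge r}(4e\theta)^m\le4K(32e^2r\theta)^{r/2}.$$
Since $r^r/r!\le e^r$, Lemma 5 bounds the variance by $16K^2\sum_{r\ge1}(32e^3\theta)^r$. This proves (4).

Take $\theta_0$ small. By case (b) and Chebyshev's inequality, $\|B^\ell\|_F\ge|x^TB^\ell x|\ge1/2$ with probability at least $0.98$. By case (a), $\mathbb E\|B^\ell\|_F^2\le N+CN^2\ell^2\theta\le2N^2\ell^2$. Markov's inequality then gives the upper bound with probability at least $0.98$. ∎

It remains to generate $B$ from a linear sketch.

**Corollary 7** ($(1\pm\epsilon)$-approximation). *For $\epsilon\in(0,1/3)$, there is a linear sketch of dimension $O(\epsilon^{-1}\sqrt{nd}\log^3n)$ that estimates $\|A\|_{op}$ within $1\pm\epsilon$ with probability at least $0.9$, for every $A\in\mathbb R_{\ge0}^{n\times d}$. The estimator uses polynomially many arithmetic operations.*

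*Proof.* If $\epsilon<1/\sqrt{nd}$, store $A$. Otherwise let $\ell=\lceil C\epsilon^{-1}\log n\rceil$ and $s=\lceil\ell\sqrt{nd}/\theta_0\rceil$. The sketch has three independent parts:

- the sum $W$ of the entries of $A$;
- a CountMin sketch with parameter $s$ and failure probability $0.01$;
- $200s$ independent samplers from Lemma 2, each with $\delta=1/(20000s)$.

Its dimension is $O(s\log^2n)$.

If $W=0$, output $0$. Otherwise put $q=W/s$, so that $q\le\theta_0\|A\|_{op}/\ell$. Let $\tilde A$ be the CountMin estimate, and let $\hat A_{ij}=\max\{\tilde A_{ij}-q,0\}$. When CountMin succeeds, the residual $A'=A-\hat A$ satisfies $0\le A'\le A$ and has entries at most $q$. Its entry sum $W'\le W$ is known. By linearity we can convert the samplers for $A$ into samplers for $A'$, and their randomness is independent of $A'$.

Let $M$ and $R$ be the dilations of $A$ and $A'$, and start from the known matrix $M-R$. For each of its two off-diagonal blocks, draw an independent $\mathrm{Poisson}(W'/q)$ number of samples from $A'$. For each sample, add an independent copy of $q\zeta$ to the corresponding entry of the block. The expected number of samples is at most $2s$, so the samplers suffice with probability at least $0.99$. By Poisson splitting, the resulting matrix $B$ is within total variation distance $0.02$ of (3).

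Output $\|B^\ell\|_F^{1/\ell}$. Apply Theorem 6 after dividing by $\|A\|_{op}$. With probability at least $0.9$, the ratio of the output to $\|A\|_{op}$ lies between $2^{-1/\ell}\ge1-\epsilon$ and $(20n\ell)^{1/\ell}\le1+\epsilon$. ∎

## 4 Sketching Upper Bound for Large Approximation Factors

To use fewer than $n$ measurements, we subsample rows and columns. A nonnegative matrix of large norm contains a dense subgraph of large entries. At the right sampling rates, the surviving entries of that subgraph can be found by CountSketch.

**Theorem 8.** *For $s\ge1$, there is a linear sketch of dimension $O(s\log^3n)$ whose output $Z$ satisfies*
$$\frac{c\,\|A\|_{op}}{\log^3n}-\frac{30\|A\|_F}{\sqrt s}\le Z\le\|A\|_{op}$$
*with probability at least $0.9$, for every $A\in\mathbb R_{\ge0}^{n\times n}$.*

*Proof.* Let $\Lambda=\lceil C\log n\rceil$. Form $A^+$ by replacing each entry $A_{ij}$ with a $\Lambda\times\Lambda$ block of entries $A_{ij}/\Lambda$. This preserves the operator and Frobenius norms.

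For each pair $\rho=(\rho_1,\rho_2)$ of powers of two in $[1/n,1]$, sample the rows of $A^+$ independently at rate $\rho_1$ and the columns at rate $\rho_2$. Call the submatrix $A^\rho$. By parts 2 and 3 of Proposition 1, $O(s\log n)$ measurements give *underestimates* of its entries with error at most $3\|A^\rho\|_F/\sqrt s$. We may assume that this succeeds for all $\rho$, at a cost of $0.01$ in probability.

Let $w_\rho$ be the largest $w>0$ such that the entries estimated to be at least $w$, viewed as a bipartite graph, contain a nonempty subgraph of minimum degree at least $\Lambda/2$. Set $w_\rho=0$ if there is none. Output
$$Z=\max_\rho\frac{w_\rho}{\sqrt{\rho_1\rho_2}}.$$
For the analysis, assume $\|A\|_{op}=1$.

*Upper bound on $Z$.* Choose positive vectors $x,y$ with $A^+y\le x$ and $(A^+)^Tx\le y$. Fix $\rho$, and consider the edges $(i,j)$ with $A^+_{ij}\ge\sqrt{\rho_1\rho_2}$. Assign such an edge to row $i$ if $y_j/x_i\ge\sqrt{\rho_2/\rho_1}$, and to column $j$ otherwise. Each row receives at most $1/\rho_2$ edges, and each column at most $1/\rho_1$.

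Thus each vertex has, in expectation, at most one assigned edge whose other endpoint is sampled. By Chernoff and union bounds, with probability $0.99$ it has fewer than $\Lambda/4$, for all vertices and all $\rho$. A graph of minimum degree $\Lambda/2$ has at least $\Lambda/4$ edges per vertex, so no such subgraph survives. Hence $Z\le1$.

*Lower bound on $Z$.* The entries of $A$ below $1/(2n)$ contribute at most $1/2$ to its norm. Splitting the other entries into $O(\log n)$ dyadic ranges, we find $w$ such that the indicator matrix $H$ of $\{A_{ij}\ge w\}$ satisfies $w\|H\|_{op}\ge c/\log n$.

A unit vector with sorted entries $z_1\ge\dots\ge z_n\ge0$ is a nonnegative combination of unit-normalized indicator vectors, with total coefficient $\sum_rz_r(\sqrt r-\sqrt{r-1})=O(\sqrt{\log n})$. Apply this to nonnegative top singular vectors of $H$. We obtain sets $U,V$ of rows and columns that span $h$ edges, with
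$$h/\sqrt{|U||V|}\ge c\|H\|_{op}/\log n.$$
Repeatedly delete rows of degree below $h/(2|U|)$ and columns of degree below $h/(2|V|)$. Fewer than $h$ edges are lost. What remains is a nonempty graph with row degrees at least $a$ and column degrees at least $b$, where $a,b\in[1,n]$ are powers of two and $w\sqrt{ab}\ge c/\log^2n$.

In $A^+$ this graph has degrees at least $a\Lambda$ and $b\Lambda$, and entries at least $w/\Lambda$. Take $\rho=(1/b,1/a)$. With probability $0.99$, each of its vertices has at least $\Lambda/2$ sampled neighbors. By Markov's inequality, $\|A^\rho\|_F\le10\|A\|_F/\sqrt{ab}$ with probability $0.99$. On these events $Z\ge w\sqrt{ab}/\Lambda-30\|A\|_F/\sqrt s$. ∎

**Corollary 9** ($\alpha$-approximation). *For $2\le\alpha\le\sqrt n$, the operator norm of a nonnegative $n\times n$ matrix can be $\alpha$-approximated by a linear sketch of dimension $O(n\log^9n/\alpha^2)$.*

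*Proof.* If $\alpha\le C\log^3n$, use Corollary 7 with $\epsilon=1/4$ and rescale the output. Otherwise apply Theorem 8 with $s=C'n\log^6n/\alpha^2$. Also compute a number $Z'$ between $\|A\|_F/(2\sqrt n)$ and $\|A\|_F/\sqrt n$, and output $\max\{Z,Z'\}\le\|A\|_{op}$.

If $\|A\|_F\ge2\sqrt n\,\|A\|_{op}/\alpha$, then $Z'\ge\|A\|_{op}/\alpha$. If not, then $Z\ge c\|A\|_{op}/(2\log^3n)\ge\|A\|_{op}/\alpha$. ∎

## 5 Sketching Lower Bounds

As in [17], we hide a rank-one perturbation in Gaussian noise. Here the noise is confined to diagonal blocks, where a positive background keeps the entries nonnegative.

**Lemma 10.** *Let $X$ have independent $N(0,1)$ entries on a set $P$ of positions and zeros elsewhere. Let $(A_0,D)$ be a random pair of matrices, independent of $X$. Suppose that $D$ is supported on $P$ and that $\mathbb E[\mathrm{vec}(D)\mathrm{vec}(D)^T]\preceq(4/|P|)I$. Then for every linear map $S$ into $\mathbb R^k$ and all $\sigma,\delta>0$,*
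$$d_{TV}\big(S(A_0+\sigma X),\ S(A_0+\delta D+\sigma X)\big)\le\frac\delta\sigma\sqrt{\frac k{|P|}}.$$

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathbb R^P$ onto the row space of the restriction of $S$ to $P$. Given $(A_0,D)$, the two laws are Gaussians at distance at most $\delta\|\Pi D\|_F/(2\sigma)$. Average over $(A_0,D)$, and use $\mathbb E\|\Pi D\|_F^2\le4k/|P|$. ∎

Suppose that, with probability $0.98$ each, the two inputs are nonnegative and their norms lie in two fixed ranges that a correct estimate distinguishes. Then a sketch with success probability $2/3$ forces the distance in Lemma 10 to be at least $1/4$ for some fixed $S$. Consequently
$$k\ge|P|\sigma^2/(16\delta^2).\tag{5}$$

Our first application is a sketching form of the classical lower bound for $\ell_\infty$ [4].

**Corollary 11** ($\alpha$-approximation). *For $\alpha\ge2$, every linear sketch that $\alpha$-approximates the operator norm of nonnegative $n\times n$ matrices has dimension $\Omega(n/(\alpha^2\log n))$.*

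*Proof.* Let $P$ be the diagonal, $A_0=I$, and $D=e_ie_i^T$ for a uniform $i$. Take $\sigma=c/\sqrt{\log n}$ and $\delta=3\alpha$. With probability $0.99$, all entries of $\sigma X$ lie in $[-1,1]$. Both inputs are then nonnegative, with norms at most $2$ and at least $3\alpha$ respectively. Apply (5). ∎

**Corollary 12** ($(1\pm\epsilon)$-approximation). *For $\epsilon\in(0,1/3)$, every linear sketch that estimates the operator norm of nonnegative $n\times d$ matrices within $1\pm\epsilon$ has dimension*
$$\Omega\big(\min\{nd,\ \sqrt{nd}/\epsilon,\ d/\epsilon^2\}/\log n\big).$$

*Proof.* Let $b_1\le n$ and $b_2\le d$ be powers of two, and put $b=b_1b_2$. Let $P$ consist of $t=\lfloor\min\{n/b_1,d/b_2\}\rfloor$ diagonal blocks of size $b_1\times b_2$. We first show that for an absolute constant $c_1>0$,
$$\epsilon\le c_1/\sqrt b\quad\Longrightarrow\quad k=\Omega(tb/\log n).\tag{6}$$

In each block, choose a uniformly random $u\in\{\pm b_1^{-1/2}\}^{b_1}$ with coordinate sum zero, and put $x=(2b_1^{-1/2}\mathbf 1+u)/\sqrt5$. If $b_1=1$, put $u=x=1$ instead. Define $v,y\in\mathbb R^{b_2}$ independently in the same way. All four are unit vectors. The entries of $xy^T$ are at least $1/(5\sqrt b)$, and $\langle x,u\rangle\langle y,v\rangle\ge1/5$.

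Let $A_0$ have the blocks $xy^T$. Let $D$ equal $uv^T$ in one uniformly chosen block and zero elsewhere. Since $\mathbb Euu^T\preceq(2/b_1)I$ and $\mathbb Evv^T\preceq(2/b_2)I$, the hypothesis of Lemma 10 holds. Set
$$\delta=\frac{100c_1}{\sqrt b},\qquad\sigma=\frac{\delta}{C\sqrt{\log n}},$$
with $c_1$ small and $C$ large. Both inputs are nonnegative with probability at least $0.99$.

To compare their norms, let $\varphi(z)=\mathbb E\|ze_1e_1^T+\sigma Y\|_{op}$, where $Y$ is a standard Gaussian $b_1\times b_2$ matrix. The function $\varphi$ is convex. It satisfies $\varphi(0)\le\sigma\sqrt b\le1/2$ and $1\le\varphi(1)\le3/2$. Hence $\varphi(1+z)\ge\varphi(1)+z/2$ for $z\ge0$.

Condition on $(A_0,D)$. By rotational invariance, an unperturbed block has expected norm $\varphi(1)$. The matrix $xy^T+\delta uv^T$ has top singular value at least $1+\delta/5$. Deleting its second singular component cannot increase the expected norm after noise is added, as one sees by averaging over the sign of that component. So the perturbed block has expected norm at least $\varphi(1)+\delta/10$.

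Each block norm is a $\sigma$-Lipschitz function of $X$. By Gaussian concentration, all block norms are within $\delta/40$ of their means with probability $0.99$. The two inputs then have norms at most $\varphi(1)+\delta/40$ and at least $\varphi(1)+3\delta/40$. An estimate with $\epsilon\le\delta/100$ distinguishes these ranges, and (5) gives (6).

It remains to choose the block size. Put $z=c_1/\epsilon$. If $z<1$, the claim is $k=\Omega(d/\log n)$, which follows from Corollary 11 with $\alpha=2$. Otherwise take
$$(b_1,b_2)=\begin{cases}(z^2,\ 1)&\text{if }z^2<n/d,\\ \big(z\sqrt{n/d},\ z\sqrt{d/n}\big)&\text{if }n/d\le z^2\le nd,\\ (n,\ d)&\text{if }z^2>nd,\end{cases}$$
rounded down to powers of two. In each case $b\le z^2$, and $tb$ is $\Omega(dz^2)$, $\Omega(z\sqrt{nd})$ and $\Omega(nd)$ respectively. ∎

Finally, nonnegativity does not help for subspace embeddings. Let $Y\in\mathbb R^{n\times(d-1)}$ be drawn from either hard distribution of [17, Corollary 7]. For a large enough fixed $z$, the matrix $A=[\,Y+z\mathbf 1\mathbf 1^T,\ z\mathbf 1\,]$ is nonnegative with probability arbitrarily close to one. Its sketch can be computed from a sketch of $Y$ of the same dimension. Since $A\binom{x}{-\mathbf 1^Tx}=Yx$, approximating all $\|Ax\|_2$ gives an approximation of $\|Y\|_{op}$. The $\Omega(d^2/\epsilon^2)$ bound therefore persists at $n=d/\epsilon^2$, where Corollary 7 uses only $\tilde O(d/\epsilon^2)$ measurements.

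## 6 Conclusion

Up to logarithmic factors, we have determined the sketching dimension of the operator norm of nonnegative matrices in both regimes studied by Li and Woodruff. Besides the logarithms, two questions remain open. For $n\gg d/\epsilon^2$, the dimension lies between $\tilde\Omega(d/\epsilon^2)$ and $\tilde O(\min\{\sqrt{nd}/\epsilon,\ d^2/\epsilon^2\})$. For even Schatten $p$-norms of nonnegative matrices, Corollary 9 suggests that $n^{2-4/p}$ may drop to $\tilde O(n^{1-2/p})$, but we have not proved this.
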